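# SHARP CONVERGENCE ANALYSIS OF INEXACT BLOCK RAYLEIGH QUOTIENT ITERATION IN NEWTON FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of the $p$ smallest eigenvalues of a Hermitian definite pencil with the Newton form of block Rayleigh quotient iteration (RQI). Let $e$ be the sum of the errors in the Ritz values, and let $g=\lambda_{p+1}-\lambda_p>0$. For $e<g/2$, we determine the exact worst case of one step in terms of $e/g$ and the relative energy error $\gamma\le1$ of the computed correction. The wanted eigenvalues may be multiple or clustered. For $p=1$, the result is Notay's bound for inexact RQI. For $p\ge2$, Notay's formula remains valid for all pencils if and only if $\gamma$ does not exceed an explicit threshold, and we give the best possible bound beyond it.

We then include the Rayleigh–Ritz step of the Jacobi–Davidson method. For every $p$ and every $\gamma<1$, this yields a convergence factor strictly smaller than Notay's, and optimal up to a factor $1+\mathcal O(e/g)$. This second bound extends to $e<g$ whenever the correction equation is positive definite.

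**Key words.** eigenvalue, invariant subspace, Rayleigh quotient, Jacobi–Davidson, cluster robustness

**AMS subject classifications.** 65F15, 65F10

## 1. Introduction

We are interested in the $p$ smallest eigenvalues of a Hermitian pencil $A-\lambda B$, with $B$ positive definite, and in the associated eigenspace.

For $p=1$, the effect of inexact solves on Rayleigh quotient iteration (RQI) is described by a theorem of Notay [10, Theorem 3.2]. If the Rayleigh quotient satisfies $\theta<(\lambda_1+\lambda_2)/2$, and if the correction has relative energy error $\gamma\le1$, then the next Rayleigh quotient satisfies

$$
\frac{\tilde\theta-\lambda_1}{\lambda_2-\tilde\theta}\le\left(\frac{\beta+\gamma}{1+\beta\gamma}\right)^2\beta,\qquad \beta=\frac{\theta-\lambda_1}{\lambda_2-\theta}. \tag{1.1}
$$

The case $\gamma=0$ is due to Knyazev [6]. Although (1.1) is sharp, it has two limitations. First, it says nothing if $\lambda_1$ is multiple, and little if $\lambda_1$ belongs to a cluster. Second, it takes no account of the Rayleigh–Ritz step of the Jacobi–Davidson (JD) method [12].

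Clusters call for block methods. The one considered here is Newton's method for invariant subspaces, whose correction equation is a block version of that of JD. Its local cubic convergence is well known [1, 4]; see [5, 8] for related iterations. Cluster robust estimates are available for preconditioned gradient methods [11, 14, 15] and for a two-level block JD method for elliptic operators [7]. The sum of the Ritz value errors, which we use below, is also the error measure in [7, 11]. Gradient methods with a Rayleigh–Ritz step are analyzed in [9], and with indefinite shift-and-invert preconditioners in [3, 13]. The convexity of the block Rayleigh quotient near its minimizer is studied in [2]. To our knowledge, however, no sharp nonasymptotic bound is known for the block Newton step when $p\ge2$, even with exact solves.

In this paper, we remove both limitations of (1.1). Let $e$ be the sum of the errors in the $p$ Ritz values, let $g=\lambda_{p+1}-\lambda_p$, and redefine $\beta=e/(g-e)$. For $e<g/2$, we show that (1.1) carries over to any block size, with the same constant, as long as $\gamma$ is at most a threshold $\gamma_*(\beta)$, which tends to $1/2$ as $\beta\to0$. For $p\ge2$ the formula fails beyond this threshold, and we determine the exact worst case there too. With the Rayleigh–Ritz step, the threshold disappears and we obtain a convergence factor smaller than that in (1.1), which is an improvement already for $p=1$. None of these bounds depends on $p$, on $\lambda_n$, or on the gaps between the wanted eigenvalues. They concern the sum of the errors, and we claim no rates for individual Ritz values.

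Section 2 treats the exact correction. The main theorem is proved in section 3, and section 4 is devoted to the JD method.

**Notation.** The matrices $A$ and $B$ are Hermitian of order $n$, and $B$ is positive definite. The eigenvalues of the pencil are $\lambda_1\le\dots\le\lambda_n$, with $B$-orthonormal eigenvectors $\mathbf u_i$. We fix $p<n$ such that $g=\lambda_{p+1}-\lambda_p>0$. For matrices of equal size, $\langle Y,Z\rangle=\operatorname{tr}(Y^*Z)$ and $\|Z\|^2=\langle Z,Z\rangle$. For a positive semidefinite operator $\mathcal S$, we write $\|Z\|_{\mathcal S}^2=\langle Z,\mathcal SZ\rangle$. The symbol $\preceq$ denotes the ordering of Hermitian operators.

## 2. Convergence of exact block RQI

Let $U$ be an $n\times p$ matrix with $U^*BU=I$, and set

$$
\Theta=U^*AU,\qquad R=AU-BU\Theta,\qquad P=I-U(BU)^*.
$$

The eigenvalues $\theta_1\le\dots\le\theta_p$ of $\Theta$ are the Ritz values. A *correction* is an $n\times p$ matrix $T$ with $U^*BT=0$. The exact correction $\widehat T$ solves

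$$
P^*(A\widehat T-B\widehat T\Theta)=-R, \tag{2.1}
$$

and the next subspace is the range of $U+\widehat T$. For $p=1$, this subspace is spanned by $(A-\theta B)^{-1}B\mathbf u$, so that the method is RQI.

We measure the error by

$$
e=\sum_{j=1}^p(\theta_j-\lambda_j),\qquad \beta=\frac{e}{g-e},
$$

and we write $e(T)$ for the same sum computed on the range of $U+T$. We always assume $0<e<g$. Note that $\beta<1$ if and only if $e<g/2$.

In the lemmas and in all proofs, we use a normalization that does not affect the theorems. Replacing $A$ by $B^{-1/2}AB^{-1/2}$, then shifting, scaling, and changing the basis, we may assume

$$
B=I,\qquad \lambda_p=0,\qquad e=\beta,\qquad g=1+\beta,\qquad
U=\begin{pmatrix}I\\0\end{pmatrix},\qquad A=\begin{pmatrix}\Theta&R^*\\R&N\end{pmatrix}.
$$

Here the residual and the corrections are identified with their lower $(n-p)\times p$ blocks. Equation (2.1) then reads

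$$
\mathcal H\widehat T=-R,\qquad\text{where}\quad \mathcal HZ=NZ-Z\Theta .
$$

When $\mathcal H$ is positive definite, we set $\Delta=\|\widehat T\|_{\mathcal H}^2=\langle R,\mathcal H^{-1}R\rangle$.

We begin with some elementary properties of operators of this form.

**LEMMA 2.1.** *Let $\mathcal SZ=S_1Z+ZS_2$, with $S_1$, $S_2$ Hermitian.*

(a) *If $\{\mathbf x_k\}$ and $\{\mathbf y_k\}$ are orthonormal families, the matrices $Z_k=\mathbf y_k\mathbf x_k^*$ satisfy $\langle Z_l,\mathcal SZ_k\rangle=0$ for $l\ne k$.*

(b) *Let $S_1,S_2\succeq0$. For a given matrix $Y$, define $\mathcal S_YZ=(YS_2Y^*)Z+Z(Y^*S_1Y)$. Then $0\preceq\mathcal S_Y\preceq\|Y\|_{\mathcal S}^2\,I$, and every $Z$ of rank one with $\|Z\|=1$ satisfies*

$$
|\langle Z,\mathcal SY\rangle|\le\|Z\|_{\mathcal S}\,\|Z\|_{\mathcal S_Y}.
$$

*Proof.* Part (a) follows from $\mathbf x_k^*\mathbf x_l=\mathbf y_l^*\mathbf y_k=0$. In (b), the two coefficients of $\mathcal S_Y$ are positive semidefinite and their traces add up to $\|Y\|_{\mathcal S}^2$, which gives the first claim. Further, for $Z=\mathbf y\mathbf x^*$ with unit vectors $\mathbf x$, $\mathbf y$,

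$$
\langle Z,\mathcal SY\rangle=(S_1^{1/2}\mathbf y)^*(S_1^{1/2}Y\mathbf x)+(S_2^{1/2}Y^*\mathbf y)^*(S_2^{1/2}\mathbf x),
$$

and the Cauchy–Schwarz inequality applies. □

The next lemma relates $\mathcal H$ to the wanted eigenspace.

**LEMMA 2.2.** *The span of $\mathbf u_1,\dots,\mathbf u_p$ is the range of $U+X$ for some correction $X$. There is a positive definite operator $\mathcal N$, of the form considered in Lemma 2.1(b), such that, with $\mathcal K=\mathcal N_X$,*

$$
\mathcal H=\mathcal N-\mathcal K,\qquad \mathcal NX=-R,\qquad \|X\|_{\mathcal N}^2=\beta,\qquad 0\preceq\mathcal K\preceq\beta I. \tag{2.2}
$$

*Moreover, for every correction $T$,*

$$
e(T)\le\|T-X\|_{\mathcal N}^2. \tag{2.3}
$$

*Proof.* Write $A=A_+-A_-$, where $A_\pm\succeq0$ are the positive and negative parts of $A$. If $\Pi$ is the orthogonal projector onto a subspace of dimension $p$, the error on that subspace is

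$$
\operatorname{tr}(\Pi A)+\operatorname{tr}A_-=\operatorname{tr}(\Pi A_+)+\operatorname{tr}((I-\Pi)A_-). \tag{2.4}
$$

The kernel of $A_+$ is the wanted eigenspace, and the nonzero eigenvalues of $A_+$ are at least $g$. Since $e<g$, (2.4) shows that no nonzero vector in the range of $U$ is orthogonal to this eigenspace. Hence $X$ exists, and

$$
A_+\begin{pmatrix}I\\X\end{pmatrix}=0,\qquad A_-\begin{pmatrix}-X^*\\I\end{pmatrix}=0 .
$$

These relations force

$$
A_+=\begin{pmatrix}X^*N_+X&-X^*N_+\\-N_+X&N_+\end{pmatrix},\qquad
A_-=\begin{pmatrix}M_-&M_-X^*\\XM_-&XM_-X^*\end{pmatrix},
$$

with $M_-\succeq0$. The block $N_+$ is positive definite, because the kernel of $A_+$ contains no nonzero vector whose upper block vanishes.

Let $\mathcal NZ=N_+Z+ZM_-$. Comparing blocks in $A=A_+-A_-$ gives the first two relations in (2.2). The third is (2.4) for $\Pi=UU^*$, and the fourth follows from Lemma 2.1(b).

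Finally, let $Y=\binom{I}{T}$ and $Y_\perp=\binom{-T^*}{I}$. The projector $\Pi$ onto the range of $Y$ satisfies $\Pi\preceq YY^*$ and $I-\Pi\preceq Y_\perp Y_\perp^*$. By (2.4),

$$
e(T)\le\operatorname{tr}(Y^*A_+Y)+\operatorname{tr}(Y_\perp^*A_-Y_\perp)=\|T-X\|_{\mathcal N}^2. \qquad\square
$$

The gap enters through an inequality of Temple type. We obtain it from the classical additive compound of $A$. Its consequence (2.7) extends [10, Lemma 3.1] to blocks.

**LEMMA 2.3.** *For every correction $Z$,*

$$
\|Z\|^2\le\langle Z,\mathcal HZ\rangle+|\langle R,Z\rangle|^2. \tag{2.5}
$$

*If $\beta<1$, then $\mathcal H$ is positive definite, and*

$$
\|Z\|^2\le(1+\Delta)\|Z\|_{\mathcal H}^2, \tag{2.6}
$$

$$
\mathcal H\succeq(1-\beta)I,\qquad \beta\le\Delta\le\frac{\beta}{1-\beta}. \tag{2.7}
$$

*Proof.* Choose the orthonormal basis $\mathbf e_1,\dots,\mathbf e_n$ so that $\Theta$ and $N$ are diagonal. On $\bigwedge^p\mathbb C^n$, define

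$$
A^{[p]}(\mathbf v_1\wedge\dots\wedge\mathbf v_p)=\sum_j\mathbf v_1\wedge\dots\wedge A\mathbf v_j\wedge\dots\wedge\mathbf v_p .
$$

The eigenvalues of $A^{[p]}$ are the sums of $p$ eigenvalues of $A$ with distinct indices. Hence $C=A^{[p]}-(\lambda_1+\dots+\lambda_p+g)I$ has exactly one negative eigenvalue.

Let $\mathbf w=\mathbf e_1\wedge\dots\wedge\mathbf e_p$, and let $\mathbf w_{ij}$ result from $\mathbf w$ by replacing $\mathbf e_j$ with $\mathbf e_{p+i}$. These vectors are orthonormal. One has $\mathbf w^*C\mathbf w=e-g=-1$ and $\mathbf w_{ij}^*C\mathbf w=R_{ij}$. The compression of $C$ to the span of the $\mathbf w_{ij}$ is diagonal, with entries $N_{ii}-\Theta_{jj}-1$. For $Z\ne0$, the Gram matrix of $\mathbf w$ and $\sum Z_{ij}\mathbf w_{ij}$ with respect to $C$ is therefore

$$
\begin{pmatrix}-1&\langle R,Z\rangle\\ \langle Z,R\rangle&\langle Z,\mathcal HZ\rangle-\|Z\|^2\end{pmatrix}.
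$$

This matrix cannot be negative definite, so its determinant is nonpositive. This is (2.5).

Next, (2.2) gives

$$
|\langle R,Z\rangle|^2\le\beta\|Z\|_{\mathcal N}^2\le\beta\langle Z,\mathcal HZ\rangle+\beta^2\|Z\|^2.
$$

Inserting this in (2.5) yields $\mathcal H\succeq(1-\beta)I$. For $\beta<1$, it follows that $\mathcal H\preceq\mathcal N\preceq(1-\beta)^{-1}\mathcal H$. Since $\beta=\langle R,\mathcal N^{-1}R\rangle$, this gives the bounds on $\Delta$. Finally, (2.6) follows from (2.5) and $|\langle R,Z\rangle|^2\le\Delta\|Z\|_{\mathcal H}^2$. □

Assume for the rest of this section that $\beta<1$. Any correction has a singular value decomposition $T=\sum_k\tau_kZ_k$, with $\tau_k>0$ and $Z_k=\mathbf y_k\mathbf x_k^*$. We set

$$
h_k=\|Z_k\|_{\mathcal H}^2,\qquad r_k=-\operatorname{Re}\langle Z_k,R\rangle,\qquad w_k=2\tau_kr_k-\tau_k^2h_k. \tag{2.8}
$$

Complete the $\mathbf x_k$ to an orthonormal basis of $\mathbb C^p$, with $\tau_k=0$ for the added indices. The vectors $\binom{\mathbf x_k}{\tau_k\mathbf y_k}$ then form an orthogonal basis of the range of $U+T$. Their Rayleigh quotients are $\mathbf x_k^*\Theta\mathbf x_k-w_k/(1+\tau_k^2)$. Using also Lemma 2.1(a), we find

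$$
e-e(T)=\sum_k\frac{w_k}{1+\tau_k^2},\qquad \sum_kw_k=\Delta-\|T-\widehat T\|_{\mathcal H}^2. \tag{2.9}
$$

Thus we have to control a weighted mean of the $\tau_k^2$, in which the weights depend on $T$. The following seminorm dominates these weights, up to the factor due to inexactness, and is independent of $T$. Write

$$
\mathcal HZ=(N-\theta_pI)Z+Z(\theta_pI-\Theta).
$$

Both coefficients are positive semidefinite, the first one because $\mathcal H$ is positive definite. With this representation, let $\Omega=\Delta^{-1}\mathcal H_{\widehat T}$. By Lemma 2.1(b) and (2.7),

$$
\|Z\|_\Omega^2\le\|Z\|^2\le\frac{\|Z\|_{\mathcal H}^2}{1-\beta}\quad\text{for all }Z,
\qquad\quad \frac{r_k^2}{h_k}\le\Delta\,\|Z_k\|_\Omega^2. \tag{2.10}
$$

**LEMMA 2.4.** *If $\beta<1$, then*

$$
\frac{1+\|\widehat T\|_\Omega^2}{\Delta}\le\frac{1-\beta}{\beta}+\frac1{1-\beta}. \tag{2.11}
$$

*Proof.* We use (2.8) with $T=\widehat T$. Lemma 2.1(a) gives $-\langle Z_k,R\rangle=\tau_kh_k$ and $\Delta=\sum_k\tau_k^2h_k$. The definition of $\Omega$ gives $\Delta\|Z_k\|_\Omega^2=\tau_k^2h_k$. Hence

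$$
\Delta\|\widehat T\|_\Omega^2=\sum_k\tau_k^4h_k. \tag{2.12}
$$

Let $j_k=\|Z_k\|_{\mathcal K}^2/h_k$. Lemma 2.1(b), applied to $\mathcal N$ and $X$, shows that $\tau_k^2\le j_k(1+j_k)$. On the other hand, (2.6) gives $\tau_k^2\le\Delta/h_k\le\Delta(1+\Delta)$. Using the first bound if $j_k\le\Delta$ and the second otherwise, we obtain $\tau_k^2\le(1+\Delta)j_k$. By (2.12) and Lemma 2.1(a),

$$
\Delta\|\widehat T\|_\Omega^2\le(1+\Delta)\|\widehat T\|_{\mathcal K}^2. \tag{2.13}
$$

By (2.2) and (2.6), the spectrum of $\mathcal H^{-1/2}\mathcal K\mathcal H^{-1/2}$ lies in $[0,J]$, where $J=\beta(1+\Delta)$. On this interval, $(1+x)^{-1}\le1-x/(1+J)$. Therefore

$$
\beta=\langle R,(\mathcal H+\mathcal K)^{-1}R\rangle\le\Delta-\frac{\|\widehat T\|_{\mathcal K}^2}{1+J},
$$

that is, $\|\widehat T\|_{\mathcal K}^2\le(\Delta-\beta)(1+\beta+\beta\Delta)$.

Now let $v=1-\beta/\Delta$, which lies in $[0,\beta]$ by (2.7). With (2.13), we get

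$$
\begin{aligned}
\beta\,\frac{1+\|\widehat T\|_\Omega^2}{\Delta}
&\le1-v+v(1+\beta-v)\Big(1+\beta+\frac{\beta^2}{1-v}\Big)\\
&=1+(1+\beta)\,v\,(2\beta-v)+\frac{\beta^3v}{1-v}.
\end{aligned}
$$

The last expression increases on $[0,\beta]$. At $v=\beta$, it equals $1-\beta+\beta/(1-\beta)$. □

For $T=\widehat T$, one has $w_k=\tau_k^2h_k$. By (2.9), (2.12), and Jensen's inequality,

$$
e-e(\widehat T)\ge\frac{\Delta}{1+\|\widehat T\|_\Omega^2}.
$$

With (2.11), this can be rearranged as

$$
\frac{e(\widehat T)}{g-e(\widehat T)}\le\left(\frac{e}{g-e}\right)^3\qquad\text{for } e<g/2 . \tag{2.14}
$$

Thus Knyazev's cubic bound holds for every block size.

## 3. Convergence of inexact block RQI

Let $\widetilde T$ be an arbitrary correction. We measure its error by

$$
\gamma=\frac{\|\widetilde T-\widehat T\|_{\mathcal H}}{\|\widehat T\|_{\mathcal H}},\qquad \|Z\|_{\mathcal H}^2=\operatorname{tr}(Z^*AZ-Z^*BZ\Theta). \tag{3.1}
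$$

For $p=1$, this is the measure introduced in [10]; see [10, (4.3)]. Any subspace of dimension $p$ that contains no nonzero vector $B$-orthogonal to $U$ is the range of some $U+\widetilde T$. Hence it is irrelevant how the new subspace has been computed.

As in [10], we pass from the exact to the inexact correction by a triangle inequality. The new difficulty is that the $w_k$ in (2.9) need not have the same sign, and that they vary with $\widetilde T$. The next lemma deals with the positive ones.

**LEMMA 3.1.** *Let $\beta<1$ and $\gamma\le1$, and use (2.8) with $T=\widetilde T$. There is $\eta\in[0,\gamma]$ such that, with*

$$
s=\|\widehat T\|_\Omega^2+(2\eta+\eta^2)\frac{\Delta}{1-\beta},
$$

*one has*

$$
\sum_{w_k>0}w_k\le(1-\eta^2)\Delta,\qquad \sum_{w_k>0}w_k\tau_k^2\le(1-\eta^2)\Delta\,s. \tag{3.2}
$$

*Proof.* All sums in this proof run over the indices with $w_k>0$. For these indices $r_k>0$, and we may write

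$$
\tau_k=(1+\eta_k)\frac{r_k}{h_k},\qquad w_k=(1-\eta_k^2)\frac{r_k^2}{h_k},\qquad|\eta_k|<1 .
$$

Introduce

$$
T_+=\sum\tau_kZ_k,\qquad T_G=\sum\frac{r_k}{h_k}Z_k,\qquad \gamma_+=\frac{\|T_+-\widehat T\|_{\mathcal H}}{\sqrt\Delta}.
$$

By (2.9), applied to $T_+$ and to $\widetilde T$, we have $\sum w_k=(1-\gamma_+^2)\Delta$ and $\gamma_+\le\gamma$. We choose $\eta=\min(\gamma_+,1/2)$, which gives the first inequality in (3.2).

Let $f(x)=(1+x)\sqrt{1-x^2}$ and $\ell=(1-2\eta)/(1-\eta)\in[0,1]$. The tangent to $f$ at $\eta$ is

$$
L(x)=\sqrt{1-\eta^2}\,\big[(1-\ell)(1+\eta)+\ell(1+x)\big].
$$

Since $f''(x)=(2x^3-3x-1)(1-x^2)^{-3/2}$ is negative on $[0,1)$, we have $f\le L$ there. On $(-1,0)$, we have $f(x)\le1+x\le L(x)$, because $L(0)\ge1$ and the slope of $L$ is at most $1$. Hence, by (2.10) and Lemma 2.1(a),

$$
\sum w_k\tau_k^2=\sum\frac{r_k^2}{h_k}\Big(\frac{r_k}{h_k}f(\eta_k)\Big)^2
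\le(1-\eta^2)\,\Delta\,\big\|(1-\ell)(1+\eta)T_G+\ell T_+\big\|_\Omega^2 . \tag{3.3}
$$

Set $a=\|\widehat T\|_\Omega$ and $b=\sqrt{\Delta/(1-\beta)}$. By (2.10), we have $a\le b$ and $\|T_+\|_\Omega\le a+\gamma_+b$. Further,

$$
\|T_G\|_{\mathcal H}^2=\sum\frac{r_k^2}{h_k}=\operatorname{Re}\langle T_G,\mathcal H\widehat T\rangle .
$$

Thus $\|T_G-\widehat T/2\|_{\mathcal H}=\sqrt\Delta/2$, whence $\|T_G\|_\Omega\le(a+b)/2$.

Observe that $\ell\gamma_+=\ell\eta$, since $\ell=0$ when $\eta\ne\gamma_+$, and that $(1-\ell)(1-\eta)=\eta$. The seminorm in (3.3) is therefore at most

$$
(1-\ell)(1+\eta)\frac{a+b}2+\ell(a+\eta b)=\Big(1-\frac\eta2\Big)a+\frac{3\eta}2\,b .
$$

By the Cauchy–Schwarz inequality, its square is at most

$$
(1+\eta)\Big[\Big(1-\frac\eta2\Big)a^2+\frac{3\eta}2b^2\Big]=(1+\eta)^2b^2-(1+\eta)\Big(1-\frac\eta2\Big)(b^2-a^2).
$$

As $(1+\eta)(1-\eta/2)\ge1$, this does not exceed $a^2+(2\eta+\eta^2)b^2=s$. □

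For $0<\beta<1$, let $\gamma_*=\gamma_*(\beta)$ be the unique root in $(0,1/2)$ of

$$
\beta\,\gamma_*(1+\gamma_*)^2=(1-\beta)^2(1-2\gamma_*). \tag{3.4}
$$

We can now state the main theorem.

**THEOREM 3.2.** *Let $A$, $B$ be Hermitian, with $B$ positive definite, and let $g=\lambda_{p+1}-\lambda_p>0$. Let $U$ be an $n\times p$ matrix with $U^*BU=I$ and $0<e<g/2$, and set $\beta=e/(g-e)$. Let $\widetilde T$ be a correction whose relative error (3.1) satisfies $\gamma\le1$. Define*

$$
\eta=\gamma\quad\text{if }p=1,\qquad\quad \eta=\min(\gamma,\gamma_*)\quad\text{if }p\ge2 .
$$

*Then $\tilde e=e(\widetilde T)$ satisfies*

$$
\tilde e\le\left[\frac{(\beta+\eta)^2}{(1-\beta)^2+\beta(1+\eta)^2}+\frac{\gamma^2-\eta^2}{1-\beta}\right]e. \tag{3.5}
$$

*In particular, if $p=1$ or $\gamma\le\gamma_*$, then*

$$
\frac{\tilde e}{g-\tilde e}\le\sigma^2\,\frac{e}{g-e},\qquad \sigma=\frac{\beta+\gamma}{1+\beta\gamma}. \tag{3.6}
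$$

*The bound (3.5) is the best possible for all $\beta\in(0,1)$ and $\gamma\in[0,1]$:*

(i) *If $\eta=\gamma$, then for every pencil equality holds for some $U$ and $\widetilde T$.*

(ii) *If $\eta<\gamma$ and $n\ge p+2$, then for suitable $U$ and $\widetilde T$ equality is approached as $\lambda_{p+2}\to\infty$, with $\lambda_1,\dots,\lambda_{p+1}$ fixed. In this case (3.6) fails once $\lambda_{p+2}$ is large enough.*

*Proof.* For $0\le x\le1$, let

$$
Q(x)=(1-\beta)^2+\beta(1+x)^2,\qquad \nu(x)=\frac{(\beta+x)^2}{Q(x)}=1-\frac{(1-x^2)(1-\beta)}{Q(x)} .
$$

Let $\eta_0$ and $s$ be the numbers provided by Lemma 3.1. By Lemma 2.4,

$$
\frac{1+s}\Delta\le\frac{1-\beta}\beta+\frac{(1+\eta_0)^2}{1-\beta}=\frac{Q(\eta_0)}{\beta(1-\beta)}. \tag{3.7}
$$

By concavity, $x/(1+x)\le(s^2+x)/(1+s)^2$ for $x\ge0$. Hence (3.2) gives

$$
\sum_{w_k>0}\frac{w_k\tau_k^2}{1+\tau_k^2}\le(1-\eta_0^2)\,\Delta\,\frac{s}{1+s}.
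$$

The terms with $w_k\le0$ can only decrease this sum. Therefore (2.9) yields

$$
e-\tilde e=(1-\gamma^2)\Delta-\sum_k\frac{w_k\tau_k^2}{1+\tau_k^2}
\ge(1-\eta_0^2)\frac{\Delta}{1+s}-(\gamma^2-\eta_0^2)\Delta .
$$

Using (3.7), (2.7), $\eta_0\le\gamma$, and $e=\beta$, we obtain

$$
\frac{\tilde e}{e}\le\psi(\eta_0),\qquad \psi(x)=\nu(x)+\frac{\gamma^2-x^2}{1-\beta}.
$$

To maximize $\psi$ on $[0,\gamma]$, write

$$
\psi(x)=1-\frac{1-\gamma^2}{1-\beta}+\frac{\beta}{1-\beta}\,\frac{(1-x)(1+x)^3}{Q(x)} .
$$

The logarithmic derivative of the last fraction is

$$
\frac{2\left[(1-\beta)^2(1-2x)-\beta x(1+x)^2\right]}{(1-x^2)\,Q(x)} .
$$

So $\psi$ increases strictly on $[0,\gamma_*]$ and decreases strictly on $[\gamma_*,1]$. This proves (3.5) for $p\ge2$.

If $p=1$, the sums in (2.9) have at most one term, so that $e-\tilde e=(1-\gamma^2)\Delta/(1+\|\widetilde T\|^2)$. Moreover, $\|\widehat T\|_\Omega=\|\widehat T\|$ by (2.12). With $a\le b$ as in the proof of Lemma 3.1,

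$$
\|\widetilde T\|^2\le(a+\gamma b)^2\le a^2+(2\gamma+\gamma^2)b^2 .
$$

Lemma 2.4 then gives $\tilde e\le\nu(\gamma)e$, which is (3.5).

Since $(1+\beta)Q(\gamma)-\beta(\beta+\gamma)^2=(1+\beta\gamma)^2$, the inequality $\tilde e\le\nu(\gamma)e$ is equivalent to (3.6).

It remains to prove the sharpness. Let $\sin^2\varphi=e/g$, and take

$$
U=(\mathbf u_1,\dots,\mathbf u_{p-1},\ \cos\varphi\,\mathbf u_p+\sin\varphi\,\mathbf u_{p+1}),\qquad \mathbf y=-\sin\varphi\,\mathbf u_p+\cos\varphi\,\mathbf u_{p+1}.
$$

Denote the canonical vectors of $\mathbb C^p$ by $\mathbf i_1,\dots,\mathbf i_p$. With $Z=\mathbf y\,\mathbf i_p^*$, one finds $R=\sqrt\beta\,Z$ and $\mathcal HZ=(1-\beta)Z$. Hence $\Delta=\beta/(1-\beta)$ and $\|\widehat T\|^2=\beta/(1-\beta)^2$.

For $\widetilde T=(1+\gamma)\widehat T$, (2.9) gives $\tilde e=\nu(\gamma)e$. This proves (i).

For (ii), take

$$
\widetilde T=(1+\gamma_*)\widehat T+\tau\,\mathbf u_{p+2}\,\mathbf i_1^*,\qquad \tau^2(\lambda_{p+2}-\lambda_1)=(\gamma^2-\gamma_*^2)\Delta .
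$$

Its relative error is $\gamma$. Since $p\ge2$, the two terms form a singular value decomposition, and (2.9) gives

$$
\frac{\tilde e}{e}=\nu(\gamma_*)+\frac{\gamma^2-\gamma_*^2}{(1-\beta)(1+\tau^2)} .
$$

As $\lambda_{p+2}\to\infty$, we have $\tau\to0$, and the right-hand side tends to $\psi(\gamma_*)>\psi(\gamma)=\nu(\gamma)$. □

The last example explains the threshold. With several vectors, part of the error may be placed in a Ritz vector that was already exact. There it increases the Ritz value without being damped by the normalization. This cannot happen for $p=1$.

The threshold is not restrictive in the final phase: $\gamma_*\approx0.20$, $0.44$, and $0.49$ for $\beta=0.5$, $0.1$, and $0.01$, respectively. By (3.4), $\gamma_*$ increases when $\beta$ decreases. Hence, if $\beta_0<1$ and all steps use a relative error at most $\gamma\le\gamma_*(\beta_0)$, then (3.6) applies at every step, and $\beta$ tends to zero at least geometrically. For any fixed $\gamma\le1$, the factor in (3.5) tends to $\gamma^2$ as $\beta\to0$.

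Finally, the assumption $e<g/2$ cannot be weakened. For $e=g/2$, the above example has $\mathcal HR=0$ with $R\ne0$, so that (2.1) has no solution.

## 4. Convergence of the block JD method

In the JD method, the new approximation is not the range of $U+\widetilde T$. It is spanned by the Ritz vectors for the $p$ smallest Ritz values on a search space that contains the columns of $U$ and $\widetilde T$. Let $e'$ be the corresponding error. Ky Fan's minimum principle gives $e'\le e(c\widetilde T)$ for every scalar $c$. Theorem 3.2 uses only $c=1$; allowing all $c$ leads to a better bound.

**THEOREM 4.1.** *Let $A$, $B$ be Hermitian, with $B$ positive definite, let $g=\lambda_{p+1}-\lambda_p>0$, and let $U^*BU=I$. Assume that $0<e<g$ and that $\mathcal H$ is positive definite, which is automatic if $e<g/2$. Let $\widetilde T$ be a correction with relative error $\gamma<1$. Then*

$$
\frac{e'}{g-e'}\le\sigma'^{\,2}\,\frac e{g-e},\qquad\text{where}\quad
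\frac{\sigma'}{\sqrt{1-\sigma'^{\,2}}}=\frac{\gamma}{\sqrt{1-\gamma^2}}+\frac{\beta}{2\sqrt{1+\beta}} . \tag{4.1}
$$

*For $\beta<1$, the factor $\sigma'$ is strictly smaller than the factor $\sigma$ in (3.6).*

*Moreover, let $\beta<1$ and $n\ge p+2$, and let the search space be spanned by $U$ and $\widetilde T$. Then no factor smaller than*

$$
\frac{\sqrt{1-\beta^2/4}}{1+\beta}\;\sigma' \tag{4.2}
$$

*can replace $\sigma'$ for all pencils.*

*Proof.* We represent a correction $Z$ by the coordinates of $\mathcal N^{1/2}Z$ in an orthonormal basis whose first element is $\mathcal N^{1/2}X/\sqrt\beta$. Let $\mathbf x=(1,0,\dots,0)^T$, and let $K$ and $H=I-K$ be the matrices of the forms $\mathcal K$ and $\mathcal H$ in these coordinates. By (2.2), the functional $\langle R,\cdot\rangle$ is $-\sqrt\beta\,\mathbf x^*$.

From $\mathcal K\preceq\beta I$ and (2.5), we get $K\preceq\beta(I-K+\beta\mathbf x\mathbf x^*)$. That is,

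$$
0\preceq K\preceq D=\operatorname{diag}\Big(\beta,\frac\beta{1+\beta},\dots,\frac\beta{1+\beta}\Big). \tag{4.3}
$$

In particular, the trailing block of $H$ satisfies $H_{22}\succeq(1+\beta)^{-1}I$.

Let $m=1/(\mathbf x^*H^{-1}\mathbf x)\in(0,1]$, so that $\Delta=\beta/m$. The exact correction is a multiple of

$$
\hat{\mathbf t}=mH^{-1}\mathbf x=\binom{1}{\hat{\mathbf z}},\qquad\text{and}\qquad K\hat{\mathbf t}=\binom{1-m}{\hat{\mathbf z}} .
$$

Now (4.3) implies $KD^{-1}K\preceq K$. Evaluating both sides at $\hat{\mathbf t}$ gives

$$
\frac{(1-m)^2}\beta+\frac{1+\beta}\beta\|\hat{\mathbf z}\|^2\le1-m+\|\hat{\mathbf z}\|^2 .
$$

Hence $\|\hat{\mathbf z}\|^2\le(1-m)\big(\beta-(1-m)\big)\le\beta^2/4$.

Next, $\min_c\|c\widetilde T-\widehat T\|_{\mathcal H}^2\le\gamma^2\Delta$, which means that

$$
|\langle R,\widetilde T\rangle|^2\ge(1-\gamma^2)\,\Delta\,\|\widetilde T\|_{\mathcal H}^2>0 .
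$$

So $\widetilde T$ is a multiple of some $\mathbf t=\binom1{\mathbf z}$ with $\mathbf t^*H\mathbf t\le m/(1-\gamma^2)$. Since $\mathbf t^*H\mathbf t=m+\|\mathbf z-\hat{\mathbf z}\|_{H_{22}}^2$, this reads

$$
\|\mathbf z-\hat{\mathbf z}\|_{H_{22}}^2\le\frac{m\gamma^2}{1-\gamma^2}. \tag{4.4}
$$

Let $\xi$ denote the right-hand side of the equation that defines $\sigma'$. We have shown that

$$
\|\mathbf z\|\le\frac\beta2+\sqrt{1+\beta}\,\frac\gamma{\sqrt{1-\gamma^2}}=\sqrt{1+\beta}\;\xi .
$$

By (2.3),

$$
e'\le\min_c\|c\widetilde T-X\|_{\mathcal N}^2=\frac{\beta\|\mathbf z\|^2}{1+\|\mathbf z\|^2}. \tag{4.5}
$$

Consequently,

$$
\frac{e'}{g-e'}\le\frac{\beta\|\mathbf z\|^2}{1+\beta+\|\mathbf z\|^2}\le\frac{\beta\,\xi^2}{1+\xi^2},
$$

which is (4.1). For $\beta<1$, the inequality $\sigma'<\sigma$ follows from

$$
\frac\sigma{\sqrt{1-\sigma^2}}=\frac{\beta+\gamma}{\sqrt{(1-\beta^2)(1-\gamma^2)}}\ge\frac\gamma{\sqrt{1-\gamma^2}}+\beta>\xi .
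$$

To prove (4.2), it suffices to consider $p=1$ and $n=3$. The general case follows by adding $p-1$ exact eigenvectors to $U$, with zero corrections, and by padding the spectrum with large eigenvalues.

Let $A=\operatorname{diag}(0,1+\beta,\mu)$, and let $U$ be the real unit vector $\mathbf u=(c_1,c_2,c_3)^T$ with

$$
(1+\beta)c_2^2=\mu c_3^2=\beta/2 .
$$

Then $e=\beta$ and $A_-=0$, so that $\mathcal N=N$ and $\mathcal K=\beta I$. As a basis of $\mathbf u^\perp$, take the normalized vectors $(-c_2,c_1,0)^T$ and $(0,0,1)^T-c_3\mathbf u$. As $\mu\to\infty$,

$$
N_{11}\to1+\frac\beta2,\qquad N_{12}\to0,\qquad \frac{N_{22}}{\mu}\to1,\qquad \frac{R_1^2}{N_{11}}\to\frac\beta2,\qquad\frac{R_2^2}{N_{22}}\to\frac\beta2 .
$$

In the limit, $K$ therefore has the eigenvalues $\beta/(1+\beta/2)$ and $0$, and $\mathbf x$ makes an angle $\pi/4$ with both eigenvectors. It follows that

$$
H_{22}\to(1+\beta/2)^{-1},\qquad m\to1-\beta/2,\qquad |\hat{\mathbf z}|\to\beta/2 .
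$$

Choose $\mathbf z$ with the sign of $\hat{\mathbf z}$, with $|\mathbf z|\ge|\hat{\mathbf z}|$, and with equality in (4.4). Let $\widetilde T$ be the $\mathcal H$-orthogonal projection of $\widehat T$ onto the direction $\mathbf t$. Its relative error is $\gamma$, and

$$
|\mathbf z|\to\frac\beta2+\sqrt{1-\frac{\beta^2}4}\;\frac\gamma{\sqrt{1-\gamma^2}}\ \ge\ \sqrt{1-\frac{\beta^2}4}\;\xi . \tag{4.6}
$$

Let $\chi$ be the angle between $\mathbf u$ and the new Ritz vector. The second Ritz value is at least $g$, so $e\ge g\sin^2\chi$, that is, $\tan^2\chi\le\beta$. The Ritz vector is thus a multiple of $\mathbf u+c\widetilde T$ with $\|c\widetilde T\|^2\le\beta$. Since $A_-=0$, its Rayleigh quotient is

$$
e'=\frac{\|c\widetilde T-X\|_{\mathcal N}^2}{1+\|c\widetilde T\|^2}.
$$

Using the equality in (4.5) and $g-e'\le1+\beta$, we obtain

$$
\frac{e'}{g-e'}\ge\frac{\beta}{(1+\beta)^2}\,\frac{|\mathbf z|^2}{1+|\mathbf z|^2}.
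$$

By (4.6), the limit of the last fraction is at least $(1-\beta^2/4)\,\sigma'^{\,2}$. □

For $\gamma=0$, (4.1) gives $\sigma'=\beta/(2+\beta)$, so that the Rayleigh–Ritz step divides the bound (2.14) by more than $4$. For $p=1$ and $\gamma=0$, this is the familiar steepest descent factor for $(A-\theta B)^{-1}B$, and we do not claim that case as new; compare [6, section 1.7]. The contribution of Theorem 4.1 is the bound for inexact corrections and for blocks. Note also that its proof uses only the direction of $\widetilde T$, so $\gamma$ may be replaced by the sine of the $\mathcal H$-angle between $\widetilde T$ and $\widehat T$.

**Inner iterations.** We return to the original variables and take the Ritz vectors as the columns of $U$. Then (2.1) splits into the $p$ independent systems

$$
P^*(A-\theta_jB)P\,\mathbf t_j=-\mathbf r_j,\qquad U^*B\mathbf t_j=0 .
$$

The number $\gamma^2$ is a weighted mean of the squared relative energy errors of these systems. Hence $\gamma$ does not exceed the largest of these errors.

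Let $e<g/2$. By (2.7), every $\mathbf z$ with $U^*B\mathbf z=0$ satisfies

$$
\mathbf z^*(A-\theta_jB)\mathbf z\ge(g-2e+\theta_p-\theta_j)\,\mathbf z^*B\mathbf z .
$$

Assume now that $A$ is positive definite, and let $M$ be a positive definite preconditioner for $A$. For such vectors $\mathbf z$, it follows that

$$
\mathbf z^*(A-\theta_jB)\mathbf z\le\mathbf z^*A\mathbf z\le\Big(1+\frac{\theta_p}{g-2e}\Big)\,\mathbf z^*(A-\theta_jB)\mathbf z .
$$

As in [10, section 4], we precondition each system with $P^*MP$. All condition numbers are then at most

$$
\kappa=\kappa(M^{-1}A)\Big(1+\frac{\theta_p}{g-2e}\Big),
$$

and $k$ conjugate gradient iterations per system, started from zero, ensure

$$
\gamma\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k .
$$

Together with Theorems 3.2 and 4.1, this bounds the progress of an outer step in terms of the number of inner iterations. The only gap involved is $\lambda_{p+1}-\lambda_p$.

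## REFERENCES

[1] P.-A. Absil, R. Sepulchre, P. Van Dooren, and R. Mahony, *Cubically convergent iterations for invariant subspace computation*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 70–96.

[2] F. Alimisis and B. Vandereycken, *Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent*, arXiv:2209.03480.

[3] Y. Cai, Z. Bai, J. E. Pask, and N. Sukumar, *Convergence analysis of a locally accelerated preconditioned steepest descent method for Hermitian-definite generalized eigenvalue problems*, J. Comput. Math., 36 (2018), pp. 739–760.

[4] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 303–353.

[5] J.-L. Fattebert, *A block Rayleigh quotient iteration with local quadratic convergence*, Electron. Trans. Numer. Anal., 7 (1998), pp. 56–74.

[6] A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, USSR Academy of Sciences, Moscow, 1986; English translation, arXiv:2612.00465.

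[7] Q. Liang, W. Wang, and X. Xu, *A two-level block preconditioned Jacobi–Davidson method for multiple and clustered eigenvalues of elliptic operators*, arXiv:2203.06327.

[8] R. Lösche, H. Schwetlick, and G. Timmermann, *A modified block Newton iteration for approximating an invariant subspace of a symmetric matrix*, Linear Algebra Appl., 275–276 (1998), pp. 381–400.

[9] K. Neymeyr, *A geometric convergence theory for the preconditioned steepest descent iteration*, SIAM J. Numer. Anal., 50 (2012), pp. 3188–3207.

[10] Y. Notay, *Convergence analysis of inexact Rayleigh quotient iteration*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 627–644.

[11] E. Ovtchinnikov, *Cluster robustness of preconditioned gradient subspace iteration eigensolvers*, Linear Algebra Appl., 415 (2006), pp. 140–166.

[12] G. L. G. Sleijpen and H. A. van der Vorst, *A Jacobi–Davidson iteration method for linear eigenvalue problems*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 401–425.

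[13] M. Zhou, Z. Bai, Y. Cai, and K. Neymeyr, *Convergence analysis of a block preconditioned steepest descent eigensolver with implicit deflation*, Numer. Linear Algebra Appl., 30 (2023), e2498.

[14] M. Zhou and K. Neymeyr, *Cluster robust estimates for block gradient-type eigensolvers*, Math. Comp., 88 (2019), pp. 2737–2765.

[15] M. Zhou and K. Neymeyr, *Convergence rates of individual Ritz values in block preconditioned gradient-type eigensolvers*, Electron. Trans. Numer. Anal., 58 (2023), pp. 597–620.
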